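# Safe Learning Against Other Learners: The Optimal Regret Exponent in Sequential Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *safe learning* when the environment of an agent consists of *other learning agents*. Several players repeatedly play an unknown extensive-form game with bandit feedback. There are $m$ expected costs, which depend on the strategies of all the players and must stay below given thresholds in every round, with high probability. Each player competes with the best fixed strategy that is safe against the average play of the others, so that sublinear regret means convergence to the set of constrained coarse correlated equilibria. We assume that each player knows a strategy that strictly satisfies its own constraints whatever the others do.

Against a fixed environment, the regret over $T$ rounds grows as $\sqrt T$. We prove that among learners, for every fixed $m\ge1$, the optimal exponent of $T$ is $\frac{m+1}{m+2}$, for bounds that are polynomial in the number of players and in the sizes of their decision trees. The upper bound is attained by a safe algorithm in which the players share only a public random signal and the realized costs. The lower bound holds even for a central controller that knows the costs and has to meet the thresholds only on average. For $m=1$, it holds in a two-player $2\times4$ game.

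## 1. Introduction

*Safe learning* asks an agent to improve its strategy while keeping an unknown expected cost below a threshold in every round. Bernasconi et al. (2022) studied this problem in tree-form sequential decision making, which is how a single player sees an extensive-form game. They showed that regret of order $\sqrt T$ is attainable and optimal when a strictly safe strategy is known.

Their environment is stationary, so the opponents never change their behavior. They argue that per-round safety is out of reach against an adversary. Most multi-agent applications lie between these two cases: the other agents are neither fixed nor hostile, but are themselves learning, possibly under constraints of their own. Without constraints, independent no-regret learners approach a coarse correlated equilibrium with regret of order $\sqrt T$, however many they are. We ask what remains of this fact when the players must be safe and their costs depend on one another.

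### 1.1. Original Contributions

We consider games with $n$ players and $m$ constraints, in which each player knows a strategy that is strictly safe for its own constraints against any opponents.

First, we show that the $\sqrt T$ rate is lost as soon as there is a second learner. In a $2\times4$ game with one constraint, either the regret or the cumulative violation is $\Omega(T^{2/3})$ (Theorem 1).

Then, we give an algorithm that is safe in every round with high probability and guarantees regret $\widetilde O(T^{(m+1)/(m+2)})$ to all the players, when all of them follow it (Theorem 2). It applies to general-sum games with perfect recall. It uses a public random signal and publicly observed costs, while trees, strategies and utilities remain private. Its bound is logarithmic in $n$.

Our main result is that this exponent is optimal for every $m$, among bounds that are polynomial in $n$ and in the sizes of the trees (Theorem 3 and Corollary 1). In the same sense, the number of rounds needed to find an $\varepsilon$-equilibrium has exponent exactly $m+1$ in $1/\varepsilon$. Since the lower bounds allow centralized control and constraints that hold only on average, neither per-round safety nor decentralization affects the exponent.

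The exponent has a simple explanation. An equilibrium is supported by $m$ prices, one for each constraint, which solve a fixed-point problem. At accuracy $\varepsilon$, about $\varepsilon^{-(m-1)}$ price vectors have to be tried, each for $\varepsilon^{-2}$ rounds. Play at different prices does not average to an equilibrium, so each of these rounds costs constant regret. Balancing $\varepsilon^{-(m+1)}$ with $\varepsilon T$ gives the rate. The main difficulty is to show that correlation among the players, which makes unconstrained equilibria easy to learn, offers no shortcut.

### 1.2. Related Works

Per-round safety against a fixed environment has been studied for linear bandits (Pacchiano et al., 2021), trees (Bernasconi et al., 2022) and linear MDPs (Kitamura et al., 2025). We borrow from these works the idea of mixing with a strictly safe strategy. Against an adversary, our benchmark is unattainable even with long-term constraints (Mannor et al., 2009), although a fraction of it can be guaranteed (Castiglioni et al., 2022).

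Common prices for shared constraints go back to Rosen (1965). Our solution concept is the coarse case of the constrained Phi-equilibria of Bernasconi et al. (2023). They observe that the set of these equilibria need not be convex, and give learning dynamics for special cases, such as costs that depend only on a player's own action. Jordan et al. (2024) treat potential games. Chen et al. (2022) combine multiplier updates with an unconstrained equilibrium solver, with guarantees for a randomly drawn iterate rather than for the average play. Bernasconi et al. (2025) prove that computing constrained Phi-equilibria is PPAD-complete. Our lower bounds are instead information-theoretic. To our knowledge, optimal learning rates under general coupled constraints were not known for any $m\ge1$.

Our bisection procedure and our hidden-path construction build on the query complexity of Brouwer fixed points (Hirsch et al., 1989; Chen & Deng, 2008). Chen & Teng (2007) proved a randomized lower bound of order $K^{m-1}$ on a grid of side $K$. We need such a bound for locating the fixed point even coarsely, and we give a self-contained proof. Babichenko (2016) embedded Brouwer problems in many-player games to obtain lower bounds for Nash equilibria, where the players randomize independently. Our embedding must also withstand correlation, which we control by a calibration argument in the spirit of Foster & Vohra (1998). Our treatment of noise is inspired by the noisy-oracle simulations of Ben-David & Blais (2020).

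## 2. Preliminaries

We consider a finite extensive-form game with chance, perfect recall and $n$ players. Player $i$ sees the game as a tree of decision and observation nodes, with set of sequences $\Sigma_i$. In sequence form (von Stengel, 1996), its pure strategies form a set $\Pi_i\subseteq\{0,1\}^{\Sigma_i}$ and its strategies form the polytope $\mathcal X_i:=\operatorname{co}\Pi_i$. We let $D:=\max_i|\Sigma_i|$. Normal-form games are the case in which each tree has one decision node.

At the end of a play, player $i$ observes its own path and a random *utility* in $[0,1]$. All the players also observe $m\ge1$ random *costs* in $[0,1]$. The law of these quantities and of the chance moves is unknown.

**Correlated Strategies.** For a distribution $\mu$ on $\Pi_1\times\dots\times\Pi_n$, we write $u_i(\mu)$ and $c_j(\mu)$ for the expected utilities and costs. We write $(x_i,\mu_{-i})$ for the distribution in which player $i$ independently plays $x_i\in\mathcal X_i$ and the others follow $\mu$.

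**Constraints.** Cost $j$ has a known threshold $\gamma_j\in[0,1]$. Player $i$ is bound by the constraints in a set $J_i\subseteq[m]$. These sets may overlap or be empty, and their union is $[m]$. A deviation $x_i$ is *safe against $\mu$* if $c_j(x_i,\mu_{-i})\le\gamma_j$ for all $j\in J_i$.

We call $\mu$ an *$\varepsilon$-equilibrium* if $c_j(\mu)\le\gamma_j+\varepsilon$ for all $j$, and no player gains more than $\varepsilon$ by a deviation that is safe against $\mu$. For $\varepsilon=0$, this is a constrained coarse correlated equilibrium.

## 3. Problem Formulation

The game is played for $T\ge2$ rounds. We denote by $\mu_t$ the conditional law of the profile played in round $t$, given all the earlier observations and random draws. We let $\bar\mu:=\frac1T\sum_t\mu_t$. An algorithm is *$\delta$-safe* if, with probability at least $1-\delta$, it holds that $c_j(\mu_t)\le\gamma_j$ for all $j$ and $t$.

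**Assumption 1.** *There is a known $\lambda\in(0,1]$ such that each player $i$ knows a strategy $x_i^\diamond$ with $c_j(x_i^\diamond,\mu_{-i})\le\gamma_j-\lambda$ for all $j\in J_i$ and all $\mu$.*

This is the multi-player form of the strict safety assumption of Bernasconi et al. (2022). It is vacuous for players with $J_i=\emptyset$. The profile $x^\diamond:=(x_i^\diamond)_i$ satisfies all the constraints with margin $\lambda$.

The *regret* and the *net violation* are
$$R_T:=T\max_{i}\ \max_{x_i\text{ safe against }\bar\mu}\big[u_i(x_i,\bar\mu_{-i})-u_i(\bar\mu)\big],\qquad V_T:=T\max_j\big(c_j(\bar\mu)-\gamma_j\big)^+ .$$
With one player, $R_T$ is the usual regret against the best safe strategy. In general, $\max\{R_T,V_T\}\le\varepsilon T$ holds exactly when $\bar\mu$ is an $\varepsilon$-equilibrium.

The *hard-threshold* problem is to minimize $R_T$ while being $\delta$-safe. The *soft-threshold* problem only asks that $V_T$ be small as well. Since $V_T$ allows cancellations between rounds, our lower bounds also apply to the sum of the positive violations.

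An algorithm is *decentralized* if each player uses only its own observations, the realized costs, private randomness, and a public random signal drawn afresh in each round. The parameters $T,n,D,\lambda,\delta$ are known to all. A *centralized* algorithm controls all the players and sees all their actions and observations.

## 4. Impossibility Result

We start by ruling out the single-agent rate. All the proofs are in the Appendix.

**Theorem 1.** *Let $T\ge3000$. There are two $2\times4$ normal-form games with $m=1$ and identical deterministic costs, satisfying Assumption 1 with $\lambda=1/8$, with the following property. Every centralized algorithm has $\max\{R_T,V_T\}>T^{2/3}/200$ with probability at least $2/5$ in one of them.*

In particular, a $\delta$-safe algorithm has $R_T>T^{2/3}/200$ with probability at least $2/5-\delta$.

Both of our lower bounds use a component that we call a *market*. One player sets a price $q\in\{0,1\}$. Another player, the *trader*, selects a function $\phi$ from a finite family $\mathcal F$. The members of $\mathcal F$ map the actions of the remaining players to $[-1,1]$. The family contains the constant $1$ and is closed under negation.

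Let $s$ be the value of the selected function, and let $f\in[-1,1]$ be determined by the actions of the players other than the trader. The trader has
$$\text{utility }\ \tfrac12+\tfrac{sq}4,\qquad\text{a single cost }\ \tfrac12+\tfrac s4+\tfrac f8,\qquad\text{threshold }\ \tfrac12 .$$
The action $\phi\equiv-1$ is always safe with margin $1/8$.

**Lemma 1.** *Let $\mu$ be an $\varepsilon$-equilibrium of a game that contains a market. Suppose that, for some $Z\ge0$,*
$$\mathbb E_\mu[sq]+Z\le\min\{0,\mathbb E_\mu s\}+4\varepsilon.\tag{1}$$
*Then there is $y\in[0,1]$ such that*
$$\big|\mathbb E_\mu[\phi\,(q-y)]\big|\le48\varepsilon\quad\forall\phi\in\mathcal F,\qquad Z+\tfrac12\max_{y'\in[0,1]}(y'-y)\,\mathbb E_\mu f\le12\varepsilon .$$

Intuitively, no test in $\mathcal F$ can distinguish the random bit $q$ from the constant $y$, however the players are correlated.

## 5. Learning at Fixed Prices

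Our algorithm repeatedly solves the unconstrained game in which costs are charged at prices $y\in[0,3/\lambda]^m$. In that game, player $i$ has utility
$$\mathcal L_i^y(\mu):=u_i(\mu)-\sum_{j\in J_i}y_j\big(c_j(\mu)-\gamma_j\big).$$
We use exponential weights with implicit exploration (Neu, 2015), an idea applied to game trees by Kozuno et al. (2021). The next lemma is standard, and we prove it for completeness.

**Lemma 2.** *Let $1\le\Lambda\le k$, and suppose that a player observes a loss in $[0,1]$ after each play. The player has an algorithm whose unconstrained regret over $k$ plays, against any adaptive opponents, is at most $7D\sqrt{k\Lambda}$ with probability at least $1-(D+1)e^{-\Lambda}$.*

Given $\varepsilon\in(0,1]$ and $\Lambda\ge1$, let $k:=\lceil49D^2\Lambda/\varepsilon^2\rceil$. The procedure $\mathrm{Probe}(y)$ works as follows.

- In each round, the public signal declares the round *live* with probability $\lambda$. In the other rounds, the players play $x^\diamond$.
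- In live rounds, each player runs a fresh copy of the algorithm of Lemma 2. Its loss is the negative of its realized priced utility, rescaled to $[0,1]$.
- The procedure stops after $k$ live rounds. Its public output $g^y\in[-1,1]^m$ is the average cost vector of the live rounds minus $\gamma$.

Let $\mu^y$ be the uniform mixture of the $k$ strategy profiles used in the live rounds. Each player stores its own strategies, so the players can later play $\mu^y$ by drawing a public index.

**Lemma 3.** *Every round of $\mathrm{Probe}(y)$ satisfies all the constraints. Conditionally on the past, with probability at least $1-4nmDe^{-\Lambda}$,*
$$\|g^y-(c(\mu^y)-\gamma)\|_\infty\le\varepsilon,\qquad \mathcal L_i^y(x_i,\mu^y_{-i})-\mathcal L_i^y(\mu^y)\le\frac{4m\varepsilon}\lambda\quad\forall i,\ \forall x_i\in\mathcal X_i .$$

## 6. Hard–Threshold Problem

In Section 6.1 we present the algorithm. In Section 6.2 we show that its exponent cannot be improved, even in the soft-threshold problem.

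### 6.1. The Algorithm for the Hard–Threshold Problem

The map $y\mapsto g^y$ need not be monotone or continuous, because nearby prices may lead the learners to unrelated equilibria. However, equilibria found at nearby prices can be mixed at little loss. Thus, we interpolate the outputs of Probe on a grid and search for prices at which the interpolation is balanced.

**Lemma 4.** *Let $N\ge1$ be such that $N+4$ is a power of two. Let $g:\{0,\dots,N\}^m\to[-1,1]^m$ be arbitrary, and extend it multilinearly to each unit cell. There is a deterministic procedure that evaluates $g$ at no more than*
$$Q:=m\big(2+\log_2(N+4)\big)(N+5)^{m-1}$$
*grid points and finds $v\in[0,N]^m$ such that, for every $j$,*
$$v_j>0\ \Rightarrow\ g_j(v)\ge0,\qquad v_j<N\ \Rightarrow\ g_j(v)\le0 .$$
*All the grid points with positive interpolation weight at $v$ are among those evaluated.*

**Algorithm 1** (parameters $\varepsilon\le\lambda/(10m)$ and $\Lambda\ge1$)

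1. Let $N$ be the least integer such that $N\ge1/\varepsilon$ and $N+4$ is a power of two. Let $y(w):=3w/(\lambda N)$.
2. Run the procedure of Lemma 4. The first time it requests a grid point $w$, run $\mathrm{Probe}(y(w))$ and set $g(w):=g^{y(w)}$.
3. Let $v$ be the output and let $\alpha_w$ be its interpolation weights. Set $y:=y(v)$ and $\hat\mu:=\sum_w\alpha_w\mu^{y(w)}$.
4. In all the remaining rounds, play $(1-\varepsilon/\lambda)\hat\mu+(\varepsilon/\lambda)x^\diamond$.

Step 2 depends only on public information, so each player can carry it out separately. For the final prices $y$, define
$$\Gamma_i(\mu):=\max_{x_i\in\mathcal X_i}\mathcal L_i^y(x_i,\mu_{-i})-u_i(\mu).$$
This function is convex in $\mu$, and it bounds the gain of every deviation that is safe against $\mu$.

**Lemma 5.** *Let $\Lambda\ge\ln(5nmDQ/\delta)$. With probability at least $1-\delta$, Step 2 ends within $\lceil2Qk/\lambda\rceil$ rounds and, for all $i$ and $j$,*
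$$\Gamma_i(\hat\mu)\le\frac{10m\varepsilon}\lambda,\qquad\sum_{j'\in J_i}y_{j'}\le\frac2\lambda,\qquad c_j(\hat\mu)\le\gamma_j+\varepsilon .$$

Hence, for fixed $m$, the players find a $(10m\varepsilon/\lambda)$-equilibrium in $\widetilde O(D^2\varepsilon^{-(m+1)}/\lambda)$ safe rounds.

To minimize regret, we set $\Lambda:=\ln(5nmDT/\delta)$ and $\varepsilon:=(D^2\Lambda/T)^{1/(m+2)}$. If $\varepsilon>\lambda/(10m)$ or $Q>T$, the players simply play $x^\diamond$ throughout.

**Theorem 2.** *Under Assumption 1, this algorithm is decentralized and $\delta$-safe. With probability at least $1-\delta$,*
$$R_T\le\frac{C_m}{\lambda^2}\,\big(D^2\Lambda\big)^{\frac1{m+2}}\;T^{\frac{m+1}{m+2}}\ln T,$$
*where $C_m$ depends only on $m$.*

### 6.2. Lower Bound for the Hard– and Soft–Threshold Problems

Let $\mathcal G(m,S)$ be the class of normal-form games with the following properties. There are at most $S$ players, each with at most $S$ actions. Exactly $m$ players have one constraint each, and the others have none. The costs are deterministic and known, and Assumption 1 holds with $\lambda=1/8$.

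**Theorem 3.** *Fix $m\ge2$ and $\beta\in(0,1/3]$.*

*(a) For all sufficiently large $T$ and every centralized algorithm, there is a game in $\mathcal G(m,T^\beta)$ in which, with probability at least $3/4$,*
$$\max\{R_T,V_T\}\ge T^{\frac{m+1}{m+2}-\beta}.$$

*(b) For all sufficiently small $\varepsilon$ and every centralized algorithm that plays at most $\varepsilon^{-(m+1)+\beta}$ rounds, there is a game in $\mathcal G(m,\varepsilon^{-\beta})$ in which it outputs an $\varepsilon$-equilibrium with probability at most $1/4$.*

The proof has three steps.

1. We hide a fixed point in $[0,1]^m$ at resolution $h$, so that even a coarse estimate of it takes almost $h^{-(m-1)}$ queries.
2. We build a game with $m$ markets, in which the actions of further players spell out a point of the grid. In every $\varepsilon$-equilibrium this point is concentrated near the fixed point, with $h$ larger than $\varepsilon$ only by logarithmic factors.
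3. We show that a round of this game is worth only $O(h^2)$ queries.

**Corollary 1.** *Fix $m\ge1$. Call $\alpha$ attainable if there are a polynomial $P$ and an algorithm with the following property. For all $T$ and $\delta$, and in every game with $m$ constraints satisfying Assumption 1, the algorithm is $\delta$-safe and has $R_T\le P(n,D,1/\lambda,\ln(1/\delta))\,T^\alpha$ with probability at least $1-\delta$. Then the infimum of the attainable exponents is $\frac{m+1}{m+2}$, for both centralized and decentralized algorithms.*

In particular, no single exponent $\alpha<1$ is attainable for every number of constraints.

## 7. Conclusions and Future Works

We determined the optimal regret exponent of safe learning among learners, for bounds that are polynomial in the number of players and in the sizes of their trees. The exponent depends on the number of constraints, and it is the same for hard and soft thresholds.

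Several questions remain open. Our algorithm relies on a public signal and on public costs, and we have counted rounds rather than computation. For $m\ge2$, our lower bound uses a growing number of players, so it does not exclude smaller exponents at the price of a factor exponential in $n$. Our lower bounds also assign each constraint to a single player. Games in which every constraint binds every player may be easier.

# Appendix

## A. Proofs Omitted from Section 4

**Proof of Lemma 1.** Expectations are under $\mu$. The best safe deviation of the trader solves a feasible linear program. By duality, there is $y\ge0$ such that, for all $\phi\in\mathcal F$,
$$\tfrac14\mathbb E[\phi q]-y\big(\tfrac14\mathbb E\phi+\tfrac18\mathbb Ef\big)\le\tfrac14\mathbb E[sq]+\varepsilon .$$
Let $\bar f:=\mathbb Ef/2\in[-\frac12,\frac12]$ and $G:=\max_\phi\mathbb E[\phi(q-y)]\ge0$. Then $G-y\bar f\le\mathbb E[sq]+4\varepsilon$.

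The cost condition gives $\mathbb Es\le-\bar f+4\varepsilon$, and hence $\min\{0,\mathbb Es\}\le-\bar f^++4\varepsilon$. Together with (1), we obtain
$$G+Z+\bar f^+-y\bar f\le12\varepsilon .$$
Since $\bar f^+-y\bar f=\max_{y'\in[0,1]}(y'-y)\bar f$, this proves the lemma when $y\le1$.

Suppose that $y>1$. The action $\phi\equiv-1$ shows that $G\ge y-1$. Therefore $\bar f^+-y\bar f\ge\bar f^+-\bar f-G/2$, and
$$G/2+Z+\bar f^+-\bar f\le12\varepsilon .$$
It follows that $y-1\le G\le24\varepsilon$. Replacing $y$ by $1$ increases $G$ by at most $24\varepsilon$, which gives both claims. ∎

**Proof of Theorem 1.** Let $\varepsilon:=T^{-1/3}/200$ and $\eta:=24\varepsilon$. The two games are indexed by $\omega\in\{\pm1\}$. Player 1 is a trader with $\mathcal F=\{\pm1\}$. Player 2 is unconstrained and chooses $(q,f)\in\{0,1\}\times\{\pm1\}$. Its utility is Bernoulli with mean
$$\tfrac12-\tfrac{sq}4+\tfrac{\eta\omega f}4\in\big[\tfrac18,\tfrac78\big].$$

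Let $\mu$ be an $\varepsilon$-equilibrium. The deviations $(0,\omega)$ and $(1,\omega)$ of Player 2 give (1) with $Z=\eta(1-\omega\mathbb E_\mu f)$. By Lemma 1, $Z\le12\varepsilon$, so $\omega\mathbb E_\mu f\ge1/2$.

Let $y^\star:=(1+\omega)/2$. The same lemma now gives $|y-y^\star|\le48\varepsilon$ and $|\mathbb E_\mu q-y|\le48\varepsilon$. Since $y^\star\in\{0,1\}$, we conclude that $\mathbb E_\mu|q-y^\star|\le96\varepsilon$.

Let $T_0:=\lceil200\varepsilon T\rceil$, which is at most $201\varepsilon T$ because $\varepsilon T\ge1$. If $\bar\mu$ is an $\varepsilon$-equilibrium, then
$$\frac1{T_0}\sum_{t\le T_0}\mathbb E_{\mu_t}|q-y^\star|\le\frac{96\varepsilon T}{T_0}<\frac12 .$$
In that case, rounding $\frac1{T_0}\sum_{t\le T_0}\mathbb E_{\mu_t}q$ identifies $\omega$.

On the other hand, each round contributes at most $(\eta/2)^2/(7/64)\le3\eta^2$ to the Kullback–Leibler divergence between the two games. Over $T_0$ rounds, the divergence is at most $3\cdot576\cdot201\,\varepsilon^3T<0.05$. By Pinsker's inequality, in one of the two games the test succeeds with probability less than $3/5$. ∎

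## B. Proofs Omitted from Section 5

**Proof of Lemma 2.** In play $t$, let $x_t$ be the player's strategy, $L_t$ its realized loss, and $\sigma_t$ its last sequence. By perfect recall, there is a predictable vector $\ell_t\in[0,1]^\Sigma$ such that, given the past, $L_t\mathbb 1\{\sigma_t=\sigma\}$ has mean $x_t[\sigma]\ell_t[\sigma]$. The regret is $\max_\pi\sum_t\langle x_t-\pi,\ell_t\rangle$.

Let $\eta:=\sqrt{\Lambda/k}$ and
$$\hat\ell_t[\sigma]:=\frac{L_t\mathbb 1\{\sigma_t=\sigma\}}{x_t[\sigma]+\eta}.$$
The player runs exponential weights over its pure strategies, with rate $\eta$ and losses $\langle\pi,\hat\ell_t\rangle$. The strategy $x_t$ is the mean of the resulting distribution.

Let $S:=\sum_{t,\sigma}\hat\ell_t[\sigma]$. There are at most $2^D$ pure strategies, and $\hat\ell_t$ has at most one nonzero entry. Thus, the usual second-order bound gives
$$\sum_t\langle x_t-\pi,\hat\ell_t\rangle\le D/\eta+\eta S\qquad\forall\pi .$$
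Moreover, $\sum_tL_t=\sum_t\langle x_t,\hat\ell_t\rangle+\eta S$.

The inequality $\frac a{1+a}\le\ln(1+a)$ gives $e^{\eta\hat\ell_t[\sigma]}\le1+\eta L_t\mathbb 1\{\sigma_t=\sigma\}/x_t[\sigma]$. The right-hand side has conditional mean at most $e^{\eta\ell_t[\sigma]}$. By Markov's inequality, with probability at least $1-De^{-\Lambda}$,
$$\sum_t(\hat\ell_t[\sigma]-\ell_t[\sigma])\le\Lambda/\eta\qquad\forall\sigma .$$
On this event $S\le D(k+\Lambda/\eta)$, and
$$\sum_tL_t-\sum_t\langle\pi,\ell_t\rangle\le\frac{D(1+\Lambda)}\eta+2\eta S\le6D\sqrt{k\Lambda}.$$
Finally, by the Azuma–Hoeffding inequality, $\sum_t\langle x_t,\ell_t\rangle\le\sum_tL_t+\sqrt{k\Lambda}$ with probability at least $1-e^{-\Lambda}$. ∎

**Proof of Lemma 3.** In every round, the expected value of cost $j$ is at most $\lambda+(1-\lambda)(\gamma_j-\lambda)\le\gamma_j$.

The realized priced utility lies in a known interval of length $1+\|y\|_1\le4m/\lambda$. Since $7D\sqrt{\Lambda/k}\le\varepsilon$, Lemma 2 gives the bound on deviations. The Azuma–Hoeffding inequality gives the bound on $g^y$, except with probability $2me^{-\Lambda}$. The total failure probability is at most $(n(D+1)+2m)e^{-\Lambda}\le4nmDe^{-\Lambda}$. ∎

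## C. Proofs Omitted from Section 6.1

**Proof of Lemma 4.** Let $[w]$ denote the coordinatewise projection of $w$ onto $[0,N]^m$. On the box $[-2,N+2]^m$, define
$$\Phi(w):=w-[w]-g([w]).$$
If $\Phi(w)=0$, then $v:=[w]$ has the required properties.

We have $\Phi_j\ge1$ on the face $w_j=N+2$ and $\Phi_j\le-1$ on the face $w_j=-2$. Hence $\Phi$ has Brouwer degree $1$ on the box. On any face of a sub-box with integer corners, $\Phi$ is determined by its values at the integer points of that face.

The procedure first evaluates $\Phi$ on the boundary of the box. Then it repeatedly halves the current box, cycling through the coordinates, and evaluates $\Phi$ on the cut. If $\Phi$ vanishes on the cut, it stops. Otherwise, the degrees of the two halves are determined by known boundary values, and they add up to the degree of the current box. The procedure keeps a half of nonzero degree.

After $m\log_2(N+4)$ cuts, what remains is a unit cell of nonzero degree. It contains a zero, and all its corners have been evaluated. Each of the $2m$ faces and each cut has at most $(N+5)^{m-1}$ integer points. ∎

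**Proof of Lemma 5.** Step 2 needs at most $Qk$ live rounds. By a Chernoff bound, they occur within $\lceil2Qk/\lambda\rceil$ rounds, except with probability $e^{-Qk/4}\le e^{-\Lambda}$. With probability at least $1-\delta$, this happens and the conclusions of Lemma 3 hold in all the calls. We work on this event.

If $\alpha_w>0$, then $\|y(w)-y\|_\infty\le3\varepsilon/\lambda$. Moving the prices from $y(w)$ to $y$ changes the gain of any deviation by at most $3m\varepsilon/\lambda$. Averaging over $w$, we get
$$\mathcal L_i^y(x_i,\hat\mu_{-i})\le\mathcal L_i^y(\hat\mu)+\frac{7m\varepsilon}\lambda,\qquad\|g(v)-(c(\hat\mu)-\gamma)\|_\infty\le\varepsilon .$$
By Lemma 4, $y_jg_j(v)\ge0$ for every $j$. Therefore $\mathcal L_i^y(\hat\mu)\le u_i(\hat\mu)+3m\varepsilon/\lambda$, and $\Gamma_i(\hat\mu)\le10m\varepsilon/\lambda\le1$.

The deviation $x_i^\diamond$ shows that $\Gamma_i(\hat\mu)\ge\lambda\sum_{j\in J_i}y_j-1$. Hence $\sum_{j\in J_i}y_j\le2/\lambda$. Every $j$ belongs to some $J_i$, so $v_j<N$ for all $j$. Lemma 4 then gives $g_j(v)\le0$, and thus $c_j(\hat\mu)\le\gamma_j+\varepsilon$. ∎

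**Proof of Theorem 2.** The claimed bound is $C_m\lambda^{-2}\varepsilon T\ln T$. Since $R_T\le T$, it is trivial if $\varepsilon>\lambda/(10m)$. Otherwise $N=O(1/\varepsilon)$, and
$$Qk=O_m\big(D^2\Lambda\,\varepsilon^{-(m+1)}\ln T\big)=O_m(\varepsilon T\ln T).$$
So the bound is also trivial if $Q>T$. In both cases, playing $x^\diamond$ is safe. In the remaining case Lemma 5 applies, and we work on its event.

*Safety.* The rounds of Step 2 are safe by Lemma 3. In Step 4, the expected value of cost $j$ is at most
$$(1-\varepsilon/\lambda)(\gamma_j+\varepsilon)+(\varepsilon/\lambda)(\gamma_j-\lambda)\le\gamma_j .$$

*Regret.* Let $T_1:=\lceil2Qk/\lambda\rceil$. If $T\le T_1$, then $R_T\le T_1$ and we are done. Otherwise, the bound on the prices gives $\Gamma_i(\mu)\le3/\lambda$ for every $\mu$. By convexity,
$$R_T\le T\max_i\Gamma_i(\bar\mu)\le\frac3\lambda\Big(T_1+\frac{\varepsilon T}\lambda\Big)+\frac{10m\varepsilon T}\lambda=O_m\Big(\frac{\varepsilon T\ln T}{\lambda^2}\Big).\qquad∎$$

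## D. Proofs Omitted from Section 6.2

Throughout this appendix $m\ge2$, and constants may depend on $m$ and $\beta$.

### D.1. A Hidden Fixed Point

**Lemma 6.** *Let $\beta\in(0,1)$. There is a constant $C$ such that, for all sufficiently small $h>0$, there is a random pair $(y^\star,F)$, with $y^\star\in[0,1]^m$ and $F:\mathbb R^m\to\{\pm e_1,\dots,\pm e_m\}$, that has the following properties.*

*(i) Let $y\in[0,1]^m$ satisfy $\|y-y^\star\|_\infty>Ch$. Let $v$ be any convex combination of labels $F(p)$ with $\|p-y\|_\infty\le4h$. Then $\max_{y'\in[0,1]^m}\langle y'-y,v\rangle\ge1/16$.*

*(ii) An algorithm that makes at most $h^{-(m-1)+\beta}$ adaptive queries to $F$ estimates $y_1^\star$ within $10^{-3}$ with probability at most $1/8$.*

*Proof.* Let $K$ be an odd integer of order $1/h$, to be fixed below. Divide $[\frac14,\frac34]^m$ into $K^m$ equal cells, indexed by $[K]^m$.

**A random flow.** Let $M:=\lceil K^{m-1-\beta/2}\rceil$. Draw independent uniform cells $\xi_1,\dots,\xi_M$, which we call *hubs*, and an independent uniform permutation $\pi$ of $[M]$. Route $i$ goes from $\xi_i$ to $\xi_{\pi(i)}$ in $m$ straight legs, correcting coordinates $1,\dots,m$ in this order.

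Let $i^\star:=\pi^{-1}(1)$. Send one unit of flow along every route $i\ne i^\star$. One more unit enters the grid through the center of a fixed facet and reaches $\xi_1$ along a simple path determined by $\xi_1$. The flow is conserved at every cell except the *sink* $\xi_{i^\star}$. Let $y^\star$ be the center of the sink.

Consider a line $\ell$ of cells in direction $j$. Let $A_\ell$ be the set of indices of the hubs that agree with $\ell$ in the coordinates above $j$. Let $B_\ell$ be the corresponding set for the coordinates below $j$. The $j$-th leg of route $i$ lies on $\ell$ exactly when $(i,\pi(i))\in A_\ell\times B_\ell$. With probability $1-o(1)$, the following hold.

- (E1) Every line has $|A_\ell||B_\ell|\le M\ln^3K$.
- (E2) Every interval of length $K/100$ contains the first coordinates of at most $M/50$ hubs.
- (E3) Every line carries at most $H:=\lceil4m/\beta\rceil$ legs.

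For (E1), the two sizes are binomial, with means $a=MK^{j-m}$ and $b=MK^{1-j}$ that satisfy $(a+1)(b+1)\le4M$. By Chernoff and union bounds, all the sizes are at most $\ln^{1.1}K$ times their mean plus one. Property (E2) also follows from a Chernoff bound. For (E3), fix $\pi$ and $j$. The lines of the $M$ legs are then independent and uniform, so the failure probability is at most $mK^{m-1}(M/K^{m-1})^H=o(1)$.

We condition on (E1)–(E3).

**From the flow to a vector field.** We use Hopf's theorem (Milnor, 1965): two continuous maps from $\mathbb S^{m-1}$ to itself are homotopic if and only if they have the same degree. In particular, a map of degree zero extends to the ball. For Lipschitz maps, the homotopies and extensions can be taken Lipschitz, by smoothing and normalizing.

Fix a point $e\in\mathbb S^{m-1}$. For each integer $|d|\le H+1$, fix a Lipschitz map $\psi_d:[-\frac12,\frac12]^{m-1}\to\mathbb S^{m-1}$ that equals $e$ on the boundary and has degree $d$. Take $\psi_0\equiv e$. We define a map $\Psi$ into $\mathbb S^{m-1}$ on the complement of the open sink.

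On each facet of each cell, $\Psi$ is a rescaled copy of some $\psi_d$. We choose $d$ so that the degree, with the facet oriented as part of the boundary of the cell, is $(-1)^m$ times the net flow entering through that facet. The choices for adjacent cells agree, since both the orientation and the flow change sign.

On the boundary of any cell other than the sink, the total degree is zero, so $\Psi$ extends to the cell. The number of possible boundary patterns is bounded independently of $K$, and we fix one Lipschitz extension for each.

On the boundary of $[\frac14,\frac34]^m$, the map $\Psi$ equals $e$ except on the small entry facet, and it has degree $(-1)^m$. This is also the degree of the inward field $p\mapsto(o-p)/\|o-p\|_2$, where $o$ is the center of the cube. We extend $\Psi$ outward in three stages.

- On the shell $\frac14\le\|p-o\|_\infty\le\frac5{16}$, we enlarge the entry facet until it fills a whole facet. In normalized facet coordinates $z$, the map is $\psi_{\pm1}(z/\rho)$, extended by $e$, where $\rho$ grows linearly from $1/K$ to $1$. This map is $O(K)$-Lipschitz.
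- The resulting boundary map does not depend on $K$. On the shell $\frac5{16}\le\|p-o\|_\infty\le\frac38$, we use a fixed Lipschitz homotopy from it to the inward field.
- Outside these shells, $\Psi$ is the inward field.

Thus, on every convex set that misses the sink, $\Psi$ is $C_1K$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_2$, with $C_1$ independent of $K$. Let $K$ be the largest odd integer with $8C_1Kh\le1/\sqrt m$. Let $F(p)$ be the signed basis vector of a coordinate of $\Psi(p)$ of largest magnitude. In the open sink, let $F:=e_1$.

**Proof of (i).** For a suitable $C$, the box $\|p-y\|_\infty\le4h$ misses the sink, so $\Psi$ varies by at most $1/\sqrt m$ on it. Two opposite labels would require a variation of at least $2/\sqrt m$. Hence no opposite labels occur in the box, and $\|v\|_1=1$.

The label $e_j$ occurs only where $p_j\le7/8$. So, for small $h$, $v_j>0$ implies $y_j\le15/16$. Similarly, $v_j<0$ implies $y_j\ge1/16$. This proves (i).

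**Proof of (ii).** Reveal the hubs to the algorithm. Outside the grid, $F$ is not random. Inside a cell, it is determined by the flow on the $m$ lines through that cell. By (E1), a query to $F$ can therefore be answered with at most $mM\ln^3K$ questions of the form "is $\pi(i)=i'$?", all with $i'\ne1$. The total number of questions is $o(M^2)$.

By (E2), an estimate of $y_1^\star$ within $10^{-3}$ yields a set of at most $M/50$ indices that contains $i^\star$. We may drop the conditioning on (E3) at a cost of $o(1)$ in probability, so that $\pi$ is uniform. It suffices to show that such a set is then found with probability at most $1/25+o(1)$.

Call $i$ a row and $i'$ a column. As soon as a row or a column has appeared in $\lceil M/8\rceil$ questions, we disclose its partner. This happens $o(M)$ times. Call a row or a column *free* if its partner has not been revealed. Given the information so far, $\pi$ is uniform among the consistent permutations. Moreover, each free row or column has at most $\lceil M/8\rceil$ negative answers.

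Suppose that fewer than $M/5$ pairs are known. Let $i$ be a free row and $i'$ a free column, and take a consistent $\pi$ with $\pi(i)=i'$. Exchanging the partners of $i$ and of another free row $r$ preserves consistency, unless $(i,\pi(r))$ or $(r,i')$ has received a negative answer. This leaves at least $4M/5-1-2\lceil M/8\rceil\ge M/2$ choices of $r$. The new permutation determines both $\pi$ and $r$. Hence
$$\mathbb P\{\pi(i)=i'\mid\text{information so far}\}\le2/M.\tag{2}$$

By (2), the expected number of pairs discovered until $M/5$ are known is $o(M)$. So the number of known pairs reaches $M/5$ with probability $o(1)$. Column $1$ can be uncovered only by the disclosure of a row, which by (2) also has total probability $o(1)$. If neither event occurs, (2) with $i'=1$ shows that any $M/50$ rows contain $i^\star$ with probability at most $1/25$. ∎

### D.2. The Game

Fix $\beta\in(0,1/3]$ and let $\varepsilon\to0$. Set
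$$L:=\lceil2/\beta\rceil,\qquad B:=\Big\lfloor\big(\varepsilon\ln^{L+1}(1/\varepsilon)\big)^{-1/L}\Big\rfloor,\qquad h_k:=B^{-k},\qquad h:=h_L .$$
Then $h=(1+o(1))\,\varepsilon\ln^{L+1}(1/\varepsilon)$. Draw $(y^\star,F)$ from Lemma 6, applied with $\beta/2$ in place of $\beta$. The game has the following players, of whom only the traders are constrained.

**Markets.** For each coordinate $j\in[m]$ there is a market, with trade $s_j$ and price $q_j$. The price is chosen by a separate player with utility $\frac12-\frac14s_jq_j$. The family $\mathcal F_j$ and the term $f_j$ are specified below.

**Voters.** For each coordinate $j$ there are $L$ levels of $16B+1$ voters, each of whom chooses $b\in\{0,1\}$. Their votes define points $p^{(k)}\in h_k\mathbb Z$, starting from $p^{(0)}:=0$.

At level $k$, consider the points $\theta\in h_k\mathbb Z$ with $|\theta-p^{(k-1)}|\le4h_{k-1}$. Each of them is assigned to the voter numbered $\theta/h_k$ modulo $16B+1$. A voter who is assigned a point $\theta$ is *active* and has utility $\frac12+b(q_j-\theta)/20$. The other voters have utility $\frac12$. We set
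$$p^{(k)}:=p^{(k-1)}-4h_{k-1}+h_k\cdot\#\{\text{active voters of level }k\text{ with }b=1\}.$$
For large $B$ we always have $|\theta|\le6$, so the utilities lie in $[0,1]$.

Let $p\in h\mathbb Z^m$ collect the final points $p^{(L)}$ of the $m$ coordinates. The family $\mathcal F_j$ consists of $\pm1$ and, for each voter of coordinate $j$, of $\pm\mathbb 1\{\text{active}\}$ and $\pm b\,\mathbb 1\{\text{active}\}$.

**Readers.** Encode the $2m$ labels injectively as strings of $2m$ signs, and decode all the other strings as $e_1$. For each grid point $p$ and each position $r\in[2m]$, independently draw two *hidden signs* $\omega_{p,r}$ and $\omega'_{p,r}$. They are uniform subject to their product being the $r$-th sign of the code of $F(p)$.

For each residue class in $(\mathbb Z/9\mathbb Z)^m$ and each position $r$ there are two readers, each of whom chooses $a\in\{\pm1\}$. The readers in the class of $p/h$ are *active*. An active reader receives $(1+aX)/2$, where $X\in\{\pm1\}$ is drawn afresh. Its mean is $h\omega_{p,r}$ for the first reader and $h\omega'_{p,r}$ for the second. Inactive readers receive $\frac12$.

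For each position, multiply the actions of the two active readers. The vector $f=(f_1,\dots,f_m)$ is the label decoded from these products.

The numbers of players and of actions are $O(B)$, so the game lies in $\mathcal G(m,\varepsilon^{-\beta})$. The hidden signs are its only unknown parameters.

**Lemma 7.** *In each such game, every $\varepsilon$-equilibrium $\mu$ satisfies $\mathbb E_\mu\|p-y^\star\|_\infty=O(h)$.*

*Proof.* Probabilities and expectations are under $\mu$. The deviations of the player who sets $q_j$ give (1) with $Z=0$. By Lemma 1, there is $y\in[0,1]^m$ such that
$$\big|\mathbb E[\phi(q_j-y_j)]\big|\le48\varepsilon\quad\forall j,\ \forall\phi\in\mathcal F_j,\qquad\max_{y'\in[0,1]^m}\langle y'-y,\mathbb Ef\rangle\le24m\varepsilon.\tag{3}$$

**The voters locate $y$.** Fix $j$, and let $d_k:=(|p^{(k)}-y_j|-3h_k)^+$, so that $d_0=0$. Fix a level $k$, and let $\mathcal E$ be the event $|p^{(k-1)}-y_j|\le4h_{k-1}$.

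Outside $\mathcal E$ we have $d_{k-1}>h_{k-1}$. Hence every assigned point satisfies $|\theta-y_j|\le d_{k-1}+7h_{k-1}\le8d_{k-1}$. For the same reason, $d_k\le8d_{k-1}$.

On $\mathcal E$, all the assigned points belong to the fixed set
$$\Theta:=\{\theta\in h_k\mathbb Z:|\theta-y_j|\le8h_{k-1}\}.$$
Distinct points of $\Theta$ have distinct voters. Fix $\theta_0\in\Theta$, and call $b^\star:=\mathbb 1\{\theta_0<y_j\}$ the *correct* vote of its voter.

The activity and the point of this voter depend only on the earlier levels. Its deviation to $b^\star$, together with (3), gives
$$\mathbb E\big[\mathbb 1\{\text{active}\}(b^\star-b)(y_j-\theta)\big]\le20\varepsilon+96\varepsilon .$$
On $\mathcal E$, the integrand equals $|y_j-\theta_0|$ if the voter is active and wrong, and it is zero otherwise. Outside $\mathcal E$, it is at least $-8d_{k-1}$. Therefore
$$|y_j-\theta_0|\cdot\mathbb P\{\mathcal E,\text{ active, wrong}\}\le116\varepsilon+8\,\mathbb Ed_{k-1}.\tag{4}$$

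On $\mathcal E$, correct votes would give $|p^{(k)}-y_j|\le h_k$, and each wrong vote moves $p^{(k)}$ by $h_k$. At most two points of $\Theta$ are closer than $h_k$ to $y_j$. So $d_k$ is at most $h_k$ times the number of wrong active voters with $|\theta_0-y_j|\ge h_k$. Summing (4) over these voters gives a harmonic sum on each side of $y_j$:
$$\mathbb Ed_k\le8\,\mathbb Ed_{k-1}+2(1+\ln8B)\big(116\varepsilon+8\,\mathbb Ed_{k-1}\big).$$
Since $L$ is constant, $\mathbb Ed_L=O(\varepsilon\ln^L(1/\varepsilon))=o(h)$. It follows that $\mathbb E\|p-y\|_\infty=O(h)$. By Markov's inequality, the event $\mathcal N:=\{\|p-y\|_\infty\le4h\}$ has probability $1-o(1)$.

**The readers report $F(p)$.** On $\mathcal N$, each residue class contains at most one possible value of $p$. Let a reader deviate to its own hidden sign at that value. It gains $h$ whenever $\mathcal N$ holds and it was active and wrong. It loses at most $h$ outside $\mathcal N$. Hence
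$$\mathbb P\{\mathcal N,\text{ active, wrong}\}\le\varepsilon/h+\mathbb P(\mathcal N^c)=o(1).$$
The number of readers is constant, so $f=F(p)$ with probability $1-o(1)$. Thus $\mathbb Ef=v+o(1)$, where $v:=\mathbb E[F(p)\mid\mathcal N]$.

By (3), $\max_{y'}\langle y'-y,v\rangle=o(1)$. Lemma 6(i) then forces $\|y-y^\star\|_\infty\le Ch$, which completes the proof. ∎

### D.3. From Rounds to Queries

**Lemma 8.** *Fix $F$ and draw the hidden signs as above. Then $T_0$ rounds of any centralized algorithm can be simulated exactly with at most $48mh^2T_0$ queries to $F$ in expectation.*

*Proof.* Given the profile played, the only random feedback is one pair $(X,X')$ for each position $r$, at the current point $p$. Thus, each $(p,r)$ has its own stream of pairs, and the streams are independent given $F$.

Fix one stream, and let $\chi=\omega\omega'$ be its code sign. Let $P_\chi(w)$ be the probability that the stream begins with the word $w$, averaged over the hidden signs. Let $S$ and $S'$ be the sums of the two coordinates of $w$, and let $\kappa:=\operatorname{artanh}h\le2h$. Up to a factor that does not depend on $\chi$,
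$$P_\chi(w)\ \propto\ \cosh\big(\kappa(S+\chi S')\big)\ \propto\ 1+\chi\tanh(\kappa S)\tanh(\kappa S').$$
With $P_\wedge:=\min\{P_{+1},P_{-1}\}$, this gives
$$1-\frac{P_\wedge(w)}{P_\chi(w)}\le2\big|\tanh(\kappa S)\tanh(\kappa S')\big|\le\tanh^2(\kappa S)+\tanh^2(\kappa S').\tag{5}$$

The simulator generates the stream as follows. Suppose that it has produced $w$ without making a query. It emits the next pair $x$ with probability $P_\wedge(wx)/P_\wedge(w)$. These probabilities sum to at most one, and with the remaining probability it queries $F(p)$ and learns $\chi$. From then on, including the current step, it emits $x$ with probability proportional to $P_\chi(wx)-P_\wedge(wx)$.

By induction on the length of $w$, the simulator produces $w$ with probability $P_\chi(w)$, and it produces $w$ without a query with probability $P_\wedge(w)$. Hence the simulation is exact.

Now condition on the other streams and on the randomness of the algorithm. The number $\tau$ of visits to $p$ is a bounded stopping time of the stream. Summing $P_\chi-P_\wedge$ over the stopped words and using (5), the probability of a query is at most
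$$\mathbb E\big[\tanh^2(\kappa S_\tau)+\tanh^2(\kappa S'_\tau)\big].$$
Given the hidden signs, $S_\tau-h\omega\tau$ is a stopped martingale with second moment at most $\mathbb E\tau$. Since $\tanh^2(a+b)\le2a^2+2|b|$, we obtain
$$\mathbb E\tanh^2(\kappa S_\tau)\le(2\kappa^2+2\kappa h)\,\mathbb E\tau\le12h^2\,\mathbb E\tau .$$
The same holds for $S'_\tau$. Finally, the numbers $\tau$ of all the streams add up to $2mT_0$. ∎

### D.4. Putting the Steps Together

**Proof of Theorem 3.** Consider any algorithm that plays $T_0\le\varepsilon^{-(m+1)+\beta}$ rounds of the random game. By Lemma 8, it can be simulated with
$$O(h^2T_0)=o\big(h^{-(m-1)+\beta/2}\big)$$
queries in expectation. By Markov's inequality and Lemma 6(ii),
$$\mathbb P\{\text{the algorithm estimates }y_1^\star\text{ within }10^{-3}\}\le\tfrac18+o(1)\le\tfrac14.\tag{6}$$

*(b)* If the output $\mu$ is an $\varepsilon$-equilibrium, then $\mathbb E_\mu p_1$ is within $O(h)$ of $y^\star_1$, by Lemma 7. By (6), this has probability at most $1/4$ on average over the games, and hence in one of them.

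*(a)* Let $\varepsilon:=T^{-1/(m+2-3\beta)}$. Then $\varepsilon^{-\beta}\le T^\beta$ and $\varepsilon T\ge T^{(m+1)/(m+2)-\beta}$. Let $T_0:=\lfloor\varepsilon^{-(m+1)+\beta}\rfloor\le T$.

If $\max\{R_T,V_T\}\le\varepsilon T$, then $\bar\mu$ is an $\varepsilon$-equilibrium. Lemma 7 then gives
$$\frac1{T_0}\sum_{t\le T_0}\mathbb E_{\mu_t}|p_1-y_1^\star|\le\frac T{T_0}\,\mathbb E_{\bar\mu}|p_1-y_1^\star|=O\big(\varepsilon^{2\beta-1}h\big)=o(1).$$
So the quantity $\frac1{T_0}\sum_{t\le T_0}\mathbb E_{\mu_t}p_1$, which is known after $T_0$ rounds, estimates $y_1^\star$ within $10^{-3}$. By (6), in some game this has probability at most $1/4$. ∎

**Proof of Corollary 1.** By Theorem 2, every $\alpha>\frac{m+1}{m+2}$ is attainable by a decentralized algorithm.

Conversely, suppose that some $\alpha<\frac{m+1}{m+2}$ is attainable with a polynomial of degree $d$, and take $\delta=1/10$. In every game, with probability at least $4/5$, we have $V_T=0$ and the regret bound holds. For $m=1$, this contradicts Theorem 1 when $T$ is large.

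For $m\ge2$, the regret bound on $\mathcal G(m,T^\beta)$ is $O(T^{\alpha+d\beta})$. Choosing $\beta\in(0,1/3]$ with $\alpha+(d+1)\beta<\frac{m+1}{m+2}$ contradicts Theorem 3(a). ∎
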